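\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\VB}{\widetilde\Pi}

\title{\bf A Short Proof of Variational Spike-and-Slab Contraction for Group Variable Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the contraction theorem of Lin, Ge and Liu for the variational Bayes (VB) posterior in grouped linear regression with a generic spike-and-slab prior and an unknown noise level. Jensen's inequality shows that a draw from the VB posterior is sparse and has a likelihood not far below that of the truth. A least-squares identity shows that every such point is close to the truth. The proof needs no tests, no result on the exact posterior, and no bound on the divergence between the two posteriors. It removes a growth condition from the original theorem, and for Gaussian scale mixtures it removes the smoothness condition on the slab. The same three lemmas give the companion theorems for the exact posterior and for additive models. We make explicit three conditions that the original proofs use tacitly, and show by examples that the printed statements fail without them.
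\end{abstract}

\section{Introduction}

Covariates in a high-dimensional regression often come in groups, such as the dummy variables of a factor or the basis expansion of an additive component, and only a few groups affect the response \citep{YuanLin}. A spike-and-slab prior \citep{MB} expresses this by drawing a set of active groups and setting all other coefficients to zero. With $G$ groups the posterior is a mixture over $2^G$ models, so it is often replaced by a mean-field variational Bayes (VB) approximation.

\citet{LGL} studied this approximation for a broad class of priors, with the noise level unknown. Their main result, Theorem~4.2 of that paper, says that the VB posterior contracts at the rate of the exact posterior, up to a diverging factor. The proof has two stages. The first follows \citet{JiangSun} and constructs two families of tests to obtain exponential bounds for the exact posterior. The second follows \citet{RaySzabo} and bounds the Kullback--Leibler (KL) divergence between the two posteriors. It selects a model of large posterior weight, localizes the posterior within that model, compares it with a Gaussian centered at the least-squares fit, and then passes to a block-diagonal covariance. Related results for grouped regression were obtained by \citet{Komodromos}.

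A known way to avoid the second stage is to evaluate the variational objective at a trial distribution centered at the truth. \citet{Pati}, \citet{ZhangGao} and \citet{BaiSongCheng} combine this device with tests, while \citet{AlquierRidgway} avoid tests by tempering the likelihood. The work closest to ours is that of \citet{HZZ}, who need neither tests nor tempering. They treat ungrouped regression with unit noise variance and a particular hierarchical prior. After the trial comparison, they derive a Lasso-type basic inequality through the variational mean, bound the expected model size by a change of measure, and pass to the $\ell_2$ error using the product form of the family and a sparse singular value condition. \citet{LiGolubLu} obtain prediction bounds for known variance, Gaussian slabs and a sufficiently small inclusion probability. These two papers bound second moments, which we do not. Neither covers generic priors or an unknown noise level.

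In this paper we apply the change of measure to the likelihood as well as to the model size. After that step nothing more about the variational distribution is needed: not its mean, its moments or its product form. Let $s_\star$ be the number of active groups, and let $\ell$ be the log-likelihood of the truth minus that of a candidate parameter. The proof consists of three facts.
\begin{enumerate}
\item The variational objective has minimum at most a multiple of $s_\star\log G$, for every data set (Lemma~\ref{lem:trial}).
\item A draw from any distribution with so small an objective has $O_P(s_\star)$ active groups and satisfies $\ell\le O_P(s_\star\log G)$ (Lemma~\ref{lem:draw}).
\item Every parameter with these two properties has nearly the true mean and nearly the true variance (Lemma~\ref{lem:level}).
\end{enumerate}
Eigenvalues of the design play no part in these steps. Apart from elementary properties of the KL divergence, the only result we quote is a chi-square tail bound.

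The individual tools are familiar. Cancelling the noise by centering the trial distribution is as in \citet{CSV}. The change of measure is the Donsker--Varadhan inequality for an indicator, as in Theorem~5 of \citet{RaySzabo}. Discarding sets of small prior mass is standard \citep{GGV}, bounding the likelihood ratio uniformly instead of testing is the approach of \citet{ShenWasserman}, and the union bound over models is the usual one for best subset regression \citep[see][]{RWY}. Our contribution is the way they are combined, together with a treatment of the unknown variance that takes one exact identity.

Section~\ref{sec:prior} describes the model and the priors, and Section~\ref{sec:vb} the variational families. Section~\ref{sec:results} states the theorems and compares their hypotheses with the original ones. Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains the complete proofs. Appendix~\ref{app:examples}, on which the proofs do not depend, shows why three of the printed hypotheses need correction. Statement numbers in \citet{LGL} refer to the arXiv version of September 2023.

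\section{The Model and the Class of Priors}\label{sec:prior}

We observe
\[
Y=f+\sigma_\star\eps,\qquad \eps\sim N(0,I_n),
\]
where $f=X\theta^\star$ except in Section~\ref{sec:additive}, and $\sigma_\star>0$ is fixed and unknown. Probability and expectation under this model are written $\PP_\star$ and $\E_\star$. The design $X=[X_1,\dots,X_G]$ is deterministic, and its columns have norm $O(\sqrt n)$ uniformly. Group $j$ has $p_j$ columns. Let $S_\star=\{j:\theta_j^\star\ne0\}$ and $s_\star=|S_\star|\ge1$, and put
\[
p_{\max}=\max_jp_j,\qquad p_\star=\sum_{j\in S_\star}p_j,\qquad
\epsilon_n^2=\frac{s_\star\max\{\log G,\ p_{\max}\log n\}}{n}.
\]

\begin{assumption}\label{as:size}
$G\ge n$, $s_\star\log G=o(n)$ and $p_{\max}\log n=O(\log G)$.
\end{assumption}

Thus $\epsilon_n\to0$ and $s_\star p_{\max}=o(s_\star\log G)$. The prior $\Pi$ on $(\sigma,S,\theta)$ draws $\sigma^2$ from a fixed density $g$ and, independently, a model $S\subset\{1,\dots,G\}$ from $\pi$. Given $S$, the blocks $\theta_j$, $j\in S$, are independent with slab densities $h_j$ on $\R^{p_j}$, and the other blocks are zero. The following conditions come from Assumption~2.1 of \citet{LGL}.

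\begin{assumption}\label{as:prior}
There are constants $A_1,A_2,A_3,c_0>0$ such that, for large $n$:
\begin{enumerate}[(a)]
\item $g$ is continuous and positive on $(0,\infty)$;
\item $\pi(S_\star)\ge G^{-A_1s_\star}$, and $\pi(|S|>t)\le G^{-A_2t}$ for all $t\ge1$;
\item $h_j(z)\ge c_0G^{-A_3}$ whenever $j\in S_\star$ and $\|z\|\le z_n:=\max_{i\in S_\star}\|\theta_i^\star\|+\epsilon_n$.
\end{enumerate}
\end{assumption}

\section{Variational Approximations}\label{sec:vb}

\subsection{General slabs}

The mean-field family consists of the laws
\begin{equation}\label{eq:family}
\nu_v\otimes\bigotimes_{j=1}^G\bigl[\gamma_jN(\mu_j,\Sigma_j)+(1-\gamma_j)\delta_0\bigr],
\qquad \nu_v(d\sigma^2)\propto\sigma^{-n}e^{-v/(2\sigma^2)}g(\sigma^2)\,d\sigma^2,
\end{equation}
with $v>0$, $\gamma_j\in[0,1]$, $\mu_j\in\R^{p_j}$ and $\Sigma_j$ positive definite. Here $S$ is the set of groups drawn from the Gaussian component. The VB posterior $\VB$ is a minimizer of $\KL(Q\,\|\,\Pi(\cdot\mid Y))$ over the family, chosen measurably in $Y$.

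\subsection{Hierarchical slabs}

A slab is \emph{hierarchical} if it is a scale mixture of Gaussians, that is,
\begin{equation}\label{eq:mixture}
h_j(z)=H_j(\|z\|^2),\qquad H_j(\kappa)=\int_0^\infty\Bigl(\frac{w}{2\pi}\Bigr)^{p_j/2}e^{-w\kappa/2}\,\tilde h_j(dw)
\end{equation}
for a probability measure $\tilde h_j$. The Gaussian, multi-Laplacian and multivariate $t$ slabs have this form. For such slabs one may also add independent precisions $w_j\sim\tilde h_j$ to the parameter, with $\theta_j\mid w_j\sim N(0,I/w_j)$ for $j\in S$. The augmented family replaces the $j$th factor in \eqref{eq:family} by
\begin{equation}\label{eq:augmented}
\gamma_jN(\mu_j,\Sigma_j)\otimes r_{j,\kappa_j}+(1-\gamma_j)\delta_0\otimes\tilde h_j,
\qquad r_{j,\kappa}(dw)=\frac{(w/2\pi)^{p_j/2}e^{-w\kappa/2}}{H_j(\kappa)}\,\tilde h_j(dw),
\end{equation}
with $\kappa_j>0$. Our statements about $\VB$ cover both families.

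\section{Theoretical Results}\label{sec:results}

\subsection{Grouped linear regression}

Let $\mathcal F$ be the collection of models $S$ for which $X_S$ has full column rank, and let $\|X\|_o$ be the largest operator norm of the blocks $X_j$. We take the minimum united eigenvalue of \citet{JiangSun} in the form used in the proofs of \citet{LGL}.

\begin{definition}[Minimum united eigenvalue]
For $K>0$,
\[
\lambda(K)=\min\bigl\{\lambda_{\min}(X_{S\cup S_\star}^\top X_{S\cup S_\star})/\|X\|_o^2:\ S\in\mathcal F,\ |S\setminus S_\star|\le Ks_\star\bigr\}.
\]
\end{definition}

\begin{assumption}[Design condition of order $K$]\label{as:design}
$\lambda(K)>0$ and $\pi(S\notin\mathcal F)\le G^{-(A_2-o(1))Ks_\star}$.
\end{assumption}

The eigenvalue may tend to zero at any speed. The second requirement holds if the prior is restricted to $\mathcal F$, as it is in \citet{JiangSun}. By Assumption~\ref{as:prior}(b), it also holds if $Ks_\star\ge1$ and all models with at most $Ks_\star$ groups have full rank.

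Given constants $K,M_1,M_2$, the sets in the original theorems are
\[
\widehat\Omega_\rho=\left\{(\sigma,S,\theta):\quad
\begin{aligned}
&\frac{\sigma^2}{\sigma_\star^2}\in\left[\frac{1-M_1\rho^{1/2}\epsilon_n}{1+M_1\rho^{1/2}\epsilon_n},\frac{1+M_1\rho^{1/2}\epsilon_n}{1-M_1\rho^{1/2}\epsilon_n}\right],\\
&|S\setminus S_\star|\le K\rho s_\star,\quad S\in\mathcal F,\\
&\|\theta-\theta^\star\|\le M_2\rho^{1/2}\sqrt n\,\sigma_\star\epsilon_n\big/\bigl(\sqrt{\lambda(\rho K)}\,\|X\|_o\bigr)
\end{aligned}\right\},
\]
where the interval is read as $(0,\infty)$ if $M_1\rho^{1/2}\epsilon_n\ge1$. We work with the simpler sets
\[
\Omega(k,M)=\Bigl\{(\sigma,S,\theta):\ |S|\le ks_\star,\ \ \|X\theta-f\|\le M\sigma_\star\sqrt n\,\epsilon_n,\ \ \bigl|\log(\sigma^2/\sigma_\star^2)\bigr|\le2M\epsilon_n\Bigr\}.
\]
The vector $\theta-\theta^\star$ is supported on $S\cup S_\star$, and $\log\frac{1+x}{1-x}\ge2x$ for $0\le x<1$. Hence, if $\lambda(\rho K)>0$,
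\begin{equation}\label{eq:inclusion}
\Omega\bigl(\rho K,\ \rho^{1/2}\min\{M_1,M_2\}\bigr)\cap\{S\in\mathcal F\}\subset\widehat\Omega_\rho .
\end{equation}

We begin with the exact posterior. Put
\[
\beta=\limsup_{n\to\infty}\frac{(p_\star+1)\log n}{2s_\star\log G}.
\]
This is finite by Assumption~\ref{as:size}, and it is at most $1$ when $p_{\max}\log n\le\log G$.

\begin{theorem}[Posterior contraction]\label{thm:posterior}
Let $K,C_1,C_2>0$ be constants with $Ks_\star\ge1$ and $A_1+A_3+\beta<(A_2-C_1-C_2)K$. Let Assumptions~\ref{as:size} and~\ref{as:prior} hold, and let Assumption~\ref{as:design} hold at order $K$. If $M_1,M_2>\sqrt{8(\max\{A_2,1\}+C_2+1)K}$, then for large $n$
\[
\PP_\star\Bigl(\Pi(\widehat\Omega_1\mid Y)\ge1-e^{-C_1Ks_\star\log G}\Bigr)\ge1-e^{-C_2Ks_\star\log G/2}.
\]
\end{theorem}

The condition $Ks_\star\ge1$ only places $t=Ks_\star$ in the range of Assumption~\ref{as:prior}(b). It is automatic when $s_\star\ge2$, since that assumption then forces $A_1\ge A_2$, so that $K>1$.

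For the VB posterior, the slab must be compatible with Gaussian variational factors.

\begin{assumption}[Slab condition]\label{as:slab}
Either the slabs are hierarchical, or there is $L=O(\sqrt{n\log G})$ such that
\begin{equation}\label{eq:lip}
\log h_j(\theta_j^\star+x)\ge\log h_j(\theta_j^\star)-L\|x\|\qquad\text{for all }j\in S_\star,\ x\in\R^{p_j}.
\end{equation}
\end{assumption}

The bound on $L$ in Theorem~4.2 of \citet{LGL} implies $L=O(\sqrt{n\log G}\max\{1/s_\star,\epsilon_n\})$, and hence implies ours. We can now state the main theorem.

\begin{theorem}[VB posterior contraction]\label{thm:vb}
Let Assumptions~\ref{as:size}, \ref{as:prior} and~\ref{as:slab} hold.
\begin{enumerate}[(i)]
\item For all sequences $k_n,M_n\to\infty$, we have $\E_\star\VB(\Omega(k_n,M_n))\to1$.
\item Let $K,M_1,M_2>0$ be any constants and let $\rho_n\to\infty$. If Assumption~\ref{as:design} holds at order $\rho_nK$, then $\E_\star\VB(\widehat\Omega_{\rho_n})\to1$.
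\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:stronger}
Part (ii) is the conclusion of the original theorem. That theorem also requires $A_1+A_3+1<A_2K$, lower bounds on $M_1$ and $M_2$, and $\rho_n\gg s_\star\epsilon_n$. None of these is needed. Its authors attributed the last one to the unknown variance and expected it to be an artifact of the proof.

The only property of $\VB$ that we use is $\E_\star J(\VB)\le Cs_\star\log G$, where $J$ is the objective \eqref{eq:J}. So the theorem also holds for the exact posterior, for the fixed-support families in Remark~4.2 of \citet{LGL}, and, as in \citet{HZZ} and \citet{LiGolubLu}, for approximate minimizers with an optimization gap of $O(s_\star\log G)$.
\end{remark}

\begin{remark}\label{rem:corrections}
Our hypotheses depart from the printed ones in three other places. In each case the original proof uses the condition we state, and Appendix~\ref{app:examples} gives a counterexample to the printed version.
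\begin{enumerate}[(a)]
\item The Lipschitz condition is printed for a neighborhood of $\theta^\star$ only, but the proof of Lemma~C.6 there integrates it against a Gaussian over the whole space. We state it globally and one-sidedly, and drop it for hierarchical slabs.
\item The bound on $\pi(S\notin\mathcal F)$ is not assumed there. It is asserted in Lemma~C.2, with a reference to \citet{JiangSun}, whose prior is restricted to $\mathcal F$. Theorem~\ref{thm:vb}(i) does not need it.
\item The theorem for the exact posterior is printed with $1$ in place of $\beta$. Its proof requires $\beta\le1$, and in that case the printed inequality implies ours. This point does not affect Theorem~\ref{thm:vb}.
\end{enumerate}
\end{remark}

\subsection{Sparse additive models}\label{sec:additive}

In an additive model with $G$ components, $f$ is the vector of values of the regression function, and $X_j$ holds the values of $d$ basis functions of the $j$th covariate. There is now a bias $\delta=f-X\theta^\star$. For components of smoothness $\tau$, \citet{LGL} assume $d\asymp n^{1/(2\tau+1)}$ and $\|\delta\|^2=O(s_\star nd^{-2\tau})$, and their design condition implies $\|X\|_o^2=O(n)$. Under Assumption~\ref{as:size} this gives $\|\delta\|^2=O(s_\star d)=O(s_\star\log G)$. Their Theorem~4.3, read as in Remark~\ref{rem:corrections}, is therefore a case of the following.

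\begin{theorem}[VB posterior contraction with bias]\label{thm:additive}
Suppose that $\|f-X\theta^\star\|^2=O(s_\star\log G)$. Then Theorem~\ref{thm:vb}(i) still holds. If also $\|X\|_o^2=O(n)$, then Theorem~\ref{thm:vb}(ii) holds with $n^{-1/2}\|X\theta-f\|$ in place of $\|\theta-\theta^\star\|$ in the definition of $\widehat\Omega_{\rho_n}$.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

A draw from the VB posterior is a sparse parameter whose likelihood is comparable to that of the truth, and this alone accounts for its contraction. The prior and the variational family serve only to establish that property. The rest is a least-squares calculation shared by the exact posterior, the VB posterior and the additive model.

The argument leaves mass of order $1/k$ outside a neighborhood of radius proportional to $\sqrt k\,\epsilon_n$, which is why $\rho_n$ must diverge. We have not examined whether a constant suffices for these priors. We have also kept the hyper-parameters deterministic, as the original theorems do.

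\appendix
\section{Proofs}\label{app:proofs}

\subsection{Three lemmas}

Assumptions~\ref{as:size} and~\ref{as:prior} are in force, and $n$ is large. All $O(\cdot)$ and $o(\cdot)$ bounds are deterministic and uniform in the parameter. Put $u=\sigma_\star^2/\sigma^2$, $\Delta=(X\theta-f)/\sigma_\star$ and
\begin{equation}\label{eq:ell}
\ell=\log\frac{N(Y\mid f,\sigma_\star^2I)}{N(Y\mid X\theta,\sigma^2I)}
=\frac12\bigl(u\|\eps-\Delta\|^2-\|\eps\|^2-n\log u\bigr).
\end{equation}
For each fixed parameter, $\E_\star e^{-\ell}=1$. The posterior is $Z^{-1}e^{-\ell}\,d\Pi$ with $Z=\int e^{-\ell}\,d\Pi$. Hence $\VB$ minimizes, over its family,
\begin{equation}\label{eq:J}
J(Q)=\E_Q\Bigl[\ell+\log\frac{dQ}{d\Pi}\Bigr]=\KL\bigl(Q\,\|\,\Pi(\cdot\mid Y)\bigr)-\log Z .
\end{equation}
Finally, let $\psi(x)=x-1-\log x\ge0$. We have $\psi(x)\to0$ only if $x\to1$, and then $\psi(x)\sim\frac12(x-1)^2\sim\frac12\log^2x$.

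\begin{lemma}[The objective is small]\label{lem:trial}
Let $f=X\theta^\star$. For every $Y$:
\begin{enumerate}[(a)]
\item $-\log Z\le(A_1+A_3+\beta+o(1))\,s_\star\log G$;
\item under Assumption~\ref{as:slab}, $J(\VB)\le Cs_\star\log G$, where $C$ depends on neither $n$ nor $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q$ be a law under which $S=S_\star$ and the blocks $\theta_j\sim q_j$, $j\in S_\star$, are independent, with mean $\theta_j^\star$ and covariance at most $I/n$. Let $\nu$ be the law of $\sigma^2$ under which $u$ is uniform on the interval of length $n^{-1/2}$ centered at $1$. Under $\nu\otimes q$, the variables $u$ and $\Delta$ are independent with means $1$ and $0$, so the noise cancels from \eqref{eq:ell}:
\[
2\,\E_{\nu\otimes q}\,\ell=\E_q\|\Delta\|^2+n\,\E_\nu\psi(u)\le\frac{\operatorname{tr}(X_{S_\star}^\top X_{S_\star})}{n\sigma_\star^2}+O(1)=O(p_\star).
\]
The prior density of $u$ is continuous and positive at $1$, so $\KL(\nu\,\|\,g)=\frac12\log n+O(1)$. Therefore
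\begin{equation}\label{eq:trial}
J(\nu\otimes q)=\log\frac1{\pi(S_\star)}+\sum_{j\in S_\star}\KL(q_j\,\|\,h_j)+\frac12\log n+O(p_\star).
\end{equation}

(a) Take $q_j$ uniform on the cube of side $n^{-1/2}$ centered at $\theta_j^\star$. Since $p_j/n\le\epsilon_n^2$, Assumption~\ref{as:prior}(c) applies on this cube and gives $\KL(q_j\,\|\,h_j)\le\frac{p_j}2\log n+A_3\log G+O(1)$. Now use \eqref{eq:trial}, $-\log Z\le J(\nu\otimes q)$ and $p_\star=o(s_\star\log G)$.

(b) Take $q_j=N(\theta_j^\star,I/n)$. Among all laws $\nu'$ of $\sigma^2$, the value $J(\nu'\otimes q)$ is smallest at $\nu'\propto e^{-\E_q\ell}g$, which is $\nu_v$ with $v=\E_q\|Y-X\theta\|^2$. As $\nu_v\otimes q$ belongs to the family, $J(\VB)\le J(\nu\otimes q)$. By \eqref{eq:trial}, it remains to show that $\KL(q_j\,\|\,h_j)=O(\log G)$ uniformly in $j\in S_\star$. Note that $\E_{q_j}\log q_j\le\frac{p_j}2\log n=O(\log G)$.

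Under \eqref{eq:lip}, the claim follows from
\[
-\E_{q_j}\log h_j\le-\log h_j(\theta_j^\star)+L\sqrt{p_j/n}\le O(\log G).
\]

For hierarchical slabs and the augmented family, extend $q$ by independent precisions, with $w_j\sim\tilde h_j$ for $j\notin S_\star$ and $w_j\sim r_{j,\kappa_j}$ for $j\in S_\star$. As in \citet{LGL}, take $\kappa_j=\E_{q_j}\|\theta_j\|^2$, so that $\kappa_j=\|\theta_j^\star\|^2+p_j/n\le z_n^2$. The $j$th term of \eqref{eq:trial} becomes the divergence for the pair $(\theta_j,w_j)$, which by \eqref{eq:augmented} is
\[
\E_q\Bigl[\log q_j(\theta_j)+\frac{w_j}2\bigl(\|\theta_j\|^2-\kappa_j\bigr)-\log H_j(\kappa_j)\Bigr]=\E_{q_j}\log q_j-\log H_j(\kappa_j).
\]
This is $O(\log G)$, because $H_j(\kappa_j)\ge c_0G^{-A_3}$ by \eqref{eq:mixture} and Assumption~\ref{as:prior}(c). Integrating out $w_j$ cannot increase the divergence, so the bound also holds for the family \eqref{eq:family}.
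\end{proof}

\begin{lemma}[Change of measure]\label{lem:draw}
Let $\mathcal S$ be a collection of models, let $t>0$, and let $B=\{S\in\mathcal S\}\cup\{\ell>t\}$. Then
\begin{equation}\label{eq:numerator}
\E_\star\int_Be^{-\ell}\,d\Pi\le\pi(\mathcal S)+e^{-t}.
\end{equation}
If $\pi(\mathcal S)\le e^{-t}$, then every data-dependent law $Q$ satisfies
\begin{equation}\label{eq:draw}
\E_\star Q(B)\le\frac{\E_\star J(Q)+\log3}{t}.
\end{equation}
\end{lemma}

\begin{proof}
Since $\E_\star e^{-\ell}=1$, the integral over $\{S\in\mathcal S\}$ has mean $\pi(\mathcal S)$. On $\{\ell>t\}$ the integrand is less than $e^{-t}$. This proves \eqref{eq:numerator}. By Jensen's inequality, whenever $J(Q)<\infty$,
\[
tQ(B)-J(Q)=\E_Q\log\frac{e^{t\mathbf 1_B-\ell}}{dQ/d\Pi}\le\log\int e^{t\mathbf 1_B-\ell}\,d\Pi .
\]
By \eqref{eq:numerator} the last integral has mean at most $1+e^t\cdot2e^{-t}=3$, so its logarithm has mean at most $\log3$.
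\end{proof}

\begin{lemma}[Sparse points of high likelihood]\label{lem:level}
Fix $k,c,M>0$ with $M^2>Dk$, where $D=4A_2+12c+8$, and put $m=ks_\star\log G$. For large $n$, with probability at least $1-4e^{-cm}$,
\[
\{|S|\le ks_\star,\ \ell\le A_2m\}\subset\Omega(k,M).
\]
\end{lemma}

\begin{proof}
We use the following bounds \citep[Lemma~1]{LM}: for $x>0$,
\[
\PP\bigl(\chi_d^2>d+2\sqrt{dx}+2x\bigr)\le e^{-x},\qquad \PP\bigl(\chi_d^2<d-2\sqrt{dx}\bigr)\le e^{-x}.
\]
Put $\eta=\sqrt{m/n}\to0$ and $a=\|\eps\|^2/n$. Let $P_S$ be the orthogonal projection onto the span of $f$ and the columns of $X_S$. There are at most $2e^m$ models with $|S|\le ks_\star$, and for each of them $P_S$ has rank at most $ks_\star p_{\max}+1=o(m)$. Take $x=cm$ for $\|\eps\|^2$ and $x=(1+c)m$ for each $\|P_S\eps\|^2$. With probability at least $1-4e^{-cm}$,
\begin{equation}\label{eq:event}
|a-1|\le(2\sqrt c+o(1))\eta,\qquad \max_{|S|\le ks_\star}\|P_S\eps\|^2\le(2+2c+o(1))m .
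\end{equation}

Assume \eqref{eq:event}. Take any parameter with $|S|\le ks_\star$ and $\ell\le A_2m$, and put $b=\|\eps-\Delta\|^2/n$. Since $P_S\Delta=\Delta$, we have $2\langle\eps,\Delta\rangle\le\frac12\|\Delta\|^2+2\|P_S\eps\|^2$, and so
\begin{equation}\label{eq:lower}
b-a\ge\frac{\|\Delta\|^2}{2n}-(4+4c+o(1))\eta^2 .
\end{equation}
In particular $b>0$. By \eqref{eq:ell}, $2\ell/n=ub-a-\log u$, which rearranges to the identity in
\begin{equation}\label{eq:upper}
\psi(bu)+\log\frac ba=\frac{2\ell}n+\psi(a)\le(2A_2+2c+o(1))\eta^2 .
\end{equation}
Now \eqref{eq:lower} bounds $b/a$ from below and \eqref{eq:upper} bounds it from above, giving $b/a=1+O(\eta^2)$. Hence $\log(b/a)=b-a+o(\eta^2)$, and the two displays combine to
\[
\psi(bu)+\frac{\|\Delta\|^2}{2n}\le\Bigl(\frac D2+o(1)\Bigr)\eta^2 .
\]
Thus $\|\Delta\|/\sqrt n$ and $|\log(bu)|$ are both at most $(\sqrt D+o(1))\eta$. So is $|\log b|=|\log a|+O(\eta^2)$, by \eqref{eq:event} and $4c<D$. This common bound is at most $M\epsilon_n$ for large $n$, because $\eta^2\le k\epsilon_n^2$. Therefore $\|\Delta\|\le M\sqrt n\,\epsilon_n$ and $|\log u|\le2M\epsilon_n$.
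\end{proof}

\subsection{Proof of Theorem~\ref{thm:posterior}}

Put $m=Ks_\star\log G$. Define $B$ as in Lemma~\ref{lem:draw}, with $t=A_2m$ and $\mathcal S=\{S:|S|>Ks_\star\text{ or }S\notin\mathcal F\}$. Then $\pi(\mathcal S)+e^{-t}\le e^{-(A_2-o(1))m}$. Lemma~\ref{lem:trial}(a) and \eqref{eq:numerator} give, for large $n$,
\[
\E_\star\Pi(B\mid Y)\le\exp\bigl\{(A_1+A_3+\beta-A_2K+o(1))s_\star\log G\bigr\}\le e^{-(C_1+C_2)m}.
\]
By Markov's inequality, $\Pi(B\mid Y)\le e^{-C_1m}$ outside an event of probability at most $e^{-C_2m}$.

Lemma~\ref{lem:level} applies with $k=K$, $c=2C_2/3$ and $M=\min\{M_1,M_2\}$, because $D=4A_2+8C_2+8<M^2/K$. With \eqref{eq:inclusion}, it gives $B^c\subset\widehat\Omega_1$ outside an event of probability at most $4e^{-2C_2m/3}$. The two exceptional probabilities add up to less than $e^{-C_2m/2}$ for large $n$. \qed

\subsection{Proof of Theorem~\ref{thm:vb}}

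(i) Fix $k\ge1$, and define $B$ with $t=A_2ks_\star\log G$ and $\mathcal S=\{S:|S|>ks_\star\}$. Then $\pi(\mathcal S)\le e^{-t}$ by Assumption~\ref{as:prior}(b). Since $k_n,M_n\to\infty$, Lemma~\ref{lem:level} with $c=1$ shows that $B^c\subset\Omega(k_n,M_n)$ with probability tending to one. By \eqref{eq:draw} and Lemma~\ref{lem:trial}(b),
\[
\E_\star\VB\bigl(\Omega(k_n,M_n)^c\bigr)\le\frac{Cs_\star\log G+\log3}{A_2ks_\star\log G}+o(1)=\frac{C}{A_2k}+o(1).
\]
As $k$ is arbitrary, the left side tends to zero.

(ii) Apply \eqref{eq:draw} with $\mathcal S=\mathcal F^c$ and $t=\frac12A_2K\rho_ns_\star\log G$. This gives $\E_\star\VB(S\notin\mathcal F)=O(1/\rho_n)$. The claim now follows from (i) and \eqref{eq:inclusion}. \qed

\subsection{Proof of Theorem~\ref{thm:additive}}

Lemmas~\ref{lem:draw} and~\ref{lem:level} hold for an arbitrary mean vector $f$. In the proof of Lemma~\ref{lem:trial} we now have $\E_q\Delta=-\delta/\sigma_\star$, which adds $\|\delta\|^2/(2\sigma_\star^2)+\langle\eps,\delta\rangle/\sigma_\star$ to \eqref{eq:trial}. The first term is $O(s_\star\log G)$ and the second has mean zero. So $\E_\star J(\VB)\le Cs_\star\log G$ for some constant $C$, and both bounds in the preceding proof are unchanged. For the last assertion, $\lambda(\rho_nK)\le1$ and $\|X\|_o^2=O(n)$ show that the radius in $\widehat\Omega_{\rho_n}$ is at least a constant multiple of $\rho_n^{1/2}\epsilon_n$. Apply (i) with $k_n=K\rho_n$ and with $M_n$ a small constant multiple of $\rho_n^{1/2}$. \qed

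\section{Details on the Hypotheses}\label{app:examples}

We justify the three points of Remark~\ref{rem:corrections} in turn. In all the examples $x$ and $x'$ are orthogonal centered vectors of norm $\sqrt n$. We take $S_\star=\{1\}$, $f=x$ and $\sigma_\star=1$, and every group not otherwise specified is the single column $x'$. The first two examples use $A_1=A_2=A_3=1$, $K=4$ and $\rho_n=\log n$.

\subsection{The tails of the slab}

Let $G=n^2$, $X_1=x$ and $\pi(\emptyset)=\pi(\{1\})=1/2$, and let the slab be uniform on $[-2,2]$. Then $\lambda(\cdot)=1$, and all the printed hypotheses of the VB theorem hold, with local Lipschitz constant $0$. A member of \eqref{eq:family} with some $\gamma_j>0$ is not absolutely continuous with respect to the posterior. So $\VB(\theta=0)=1$, and $\VB(\widehat\Omega_{\rho_n})=0$ for large $n$.

Some condition on the tails is thus necessary, but very little is required. The proof uses \eqref{eq:lip} only to obtain $-\E\log h_j(\theta_j^\star+\xi/\sqrt n)\le O(\log G)$ for $\xi\sim N(0,I_{p_j})$. This bound also holds, with no smoothness at all, if
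\[
h_j(\theta_j^\star+z)\ge\exp\bigl(-e^{n\|z\|^2/8}\bigr)\qquad\text{for }\|z\|>\epsilon_n .
\]
Indeed, Assumption~\ref{as:prior}(c) covers the region $\|\xi\|^2\le n\epsilon_n^2$. The rest contributes at most $e^{-n\epsilon_n^2/8}\,\E e^{\|\xi\|^2/4}=e^{-n\epsilon_n^2/8}2^{p_j/2}$, which tends to zero.

\subsection{Rank-deficient models}

Let $G=\lceil e^{\sqrt n}\rceil$, $X_1=x$ and $X_2=[x,x]$, with standard Gaussian slabs. Let $\pi(\emptyset)=1/2$ and $\pi(\{1\})=1/G$, with the remaining mass on $\{2\}$. Then $\lambda(\cdot)=1/2$, and the printed hypotheses of the VB theorem again hold.

The mean $f$ is also represented by $S=\{2\}$ and $\theta_2=(1,0)^\top$. Centering the trial distribution there, \eqref{eq:trial} gives $J(\VB)\le O(\log n)$. By \eqref{eq:draw} with $t=\log G$, we get $\E_\star\VB(S=\{1\})\to0$. Theorem~\ref{thm:vb}(i) excludes the empty model. So $\VB$ concentrates on the model $\{2\}$, which is not in $\mathcal F$.

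\subsection{The constant in the posterior theorem}

Let $G=n^2$. Let $X_1$ have $60$ orthogonal centered columns of norm $\sqrt n$, all orthogonal to $x'$, the first of which is $x$. Let $X_2=(x+x')/\sqrt2$ and $X_3=(x-x')/\sqrt2$. Take standard Gaussian slabs, $\pi(\{1\})=G^{-1}$ and $\pi(\{2,3\})=G^{-12}$, with the remaining mass on $\emptyset$. The printed hypotheses of the posterior theorem hold with $A_1=A_3=C_1=C_2=K=1$ and $A_2=6$, and so does Assumption~\ref{as:design}.

Since $f=(X_2+X_3)/\sqrt2$, centering the trial distribution in the model $\{2,3\}$ gives $-\log Z\le25.5\log n+O(1)$ by \eqref{eq:trial}. Let $P$ project onto the columns of $X_1$, and put $n'=n-60$ and $W=\|(I-P)\eps\|^2$. Bounding $h_1$ by $(2\pi)^{-30}$, integrating, and then maximizing over $u$, we find
\[
\int e^{-\ell}h_1\,d\theta_1\le n^{-30}u^{n'/2}e^{(\|\eps\|^2-uW)/2}
\le n^{-30}\exp\Bigl\{\frac{\|P\eps\|^2}2+\frac{n'}2\psi\Bigl(\frac W{n'}\Bigr)\Bigr\}=O_P(n^{-30}).
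\]
Hence $\Pi(S=\{1\}\mid Y)\to0$ in probability. The empty model is excluded by Theorem~\ref{thm:vb}(i), which applies to the exact posterior by Remark~\ref{rem:stronger}. The posterior therefore concentrates on $\{2,3\}$. This model has two false groups, whereas the printed conclusion allows $Ks_\star=1$.

The discrepancy arises in step (2) of the proof of Lemma~C.5 in \citet{LGL}. That step uses
\[
\epsilon_n^2\ge G^{-o(s_\star)}\qquad\text{and}\qquad
\Bigl(\frac{\epsilon_n}{s_\star p_{\max}}\Bigr)^{s_\star p_{\max}}\ge G^{-(1+o(1))s_\star}.
\]
The first inequality forces $\log n=o(s_\star\log G)$. When $p_{\max}\log n\ge\log G$ we have $s_\star p_{\max}/\epsilon_n\ge\sqrt{n/\log n}$, so the second forces $p_{\max}\log n\le(2+o(1))\log G$. Together they give $\beta\le1$. Thus, wherever that step is valid, the printed condition on $K$ implies the one in Theorem~\ref{thm:posterior}.

\end{document}
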